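# Lower bounds for fluid-balance and index policies in infinite-horizon restless bandits with many arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounted restless bandits with $N$ arms are often controlled by solving a linear program once and steering the arms along its solution. Zhang and Frazier (2022) state that their fluid-balance policies, which work this way, always have an $O(\sqrt N)$ optimality gap. They ask whether non-degeneracy reduces this to $O(1)$. We determine how far such guarantees extend.

For fluid-balance policies as formally defined, the $O(\sqrt N)$ bound holds on all problems if and only if the discount factor satisfies $\gamma<1/3$. For $\gamma>1/3$ the worst-case gap is $\Theta(N^{1-\frac12\log_3(1/\gamma)})$. On one twelve-state problem, every choice of priority scores gives a gap whose exponent tends to $1$ as $\gamma\to1$.

Enforcing a sign rule that those authors describe informally restores the $O(\sqrt N)$ bound. For $\gamma>1/2$, however, no method that sees only the linear program's solution and the state counts can combine this bound with an $o(\sqrt N)$ gap on stable non-degenerate problems. The least worst-case gap compatible with $O(1)$ on those problems is $\sqrt N(\log N)^{\frac12\log_2(2\gamma)}$, up to an arbitrarily small change in the exponent of $\log N$. We give a policy attaining it.

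**Keywords:** restless bandit, fluid relaxation, index policy, lower bound

## 1. Introduction

This paper concerns the discounted restless bandit. A decision maker controls $N$ statistically identical Markov decision processes, called arms, and must pull a fixed fraction of them in every period. Pulled and idled arms both earn rewards and change state. Rewards are discounted by a factor $\gamma$ per period. Exact solution is impractical for large problems, so policies are judged by how their *optimality gap* (*opt gap*) grows with $N$.

A standard approach solves a linear programming relaxation once. Its solution, which we call the *plan*, gives the fraction of arms to pull in each state and period. The realized numbers of arms deviate from the plan, and the policy is a rule for absorbing these deviations. Over a finite horizon, one rule can be both robust and accurate: the fluid-priority policies of Zhang and Frazier (2021) have an $O(\sqrt N)$ opt gap on every problem and an $O(1)$ opt gap on non-degenerate problems.

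Zhang and Frazier (2022) pursue the same goals over an infinite horizon. They define fluid-balance policies, state a universal $O(\sqrt N)$ bound for them, and close by asking for a non-degeneracy condition that gives $O(1)$. We prove three results about these goals.

1. **The exact worst-case rate of fluid-balance policies** is $\sqrt N$ for $\gamma<1/3$, $\sqrt N\log N$ for $\gamma=1/3$, and $N^{1-\frac12\log_3(1/\gamma)}$ for $\gamma>1/3$ (Theorem 1). At $\gamma=0.9$ it exceeds $N^{0.95}$. Their Theorem 1 therefore fails for the policies defined by their Algorithm 1.

2. **Priority scores cannot repair this.** There is a problem with a unique, non-degenerate plan on which every fluid-balance policy does badly, even with adaptively chosen scores (Theorem 2). At $\gamma=0.99$ the opt gap is $\Omega(N^{0.95})$, while a myopic policy has an exponentially small opt gap.

3. **For $\gamma>1/2$, robustness and accuracy conflict for every rule of this kind.** We give a rule with a parameter $\kappa$ whose opt gap is $O(\sqrt N e^{-c\kappa^2})$ on stable non-degenerate problems and $O(\sqrt N\kappa^{\log_2(2\gamma)})$ on all problems (Theorem 3). No rule based on the relaxation's solution and the history of state counts achieves a smaller exponent of $\kappa$ (Theorem 4).

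The first two results arise because the published algorithm does not enforce the consistency rule used in its analysis. That analysis is sound once the rule is enforced, and we reuse it. The third result does not depend on how fluid-balance policies are defined.

The intuition is as follows. Changing the action of an arm that could have followed the plan creates a new deviation. A policy that does this may multiply deviations by a factor $\lambda>1$ per period, and discounting offsets the growth only if $\gamma\lambda<1$. Fluid-balance policies permit $\lambda=3$. Avoiding costly actions, as an $O(1)$ opt gap requires, can force $\lambda$ arbitrarily close to $2$.

Section 2 reviews earlier work, and Sections 3 and 4 give the model and its relaxation. Section 5 bounds the opt gap in terms of $\lambda$. Sections 6, 7 and 8 contain the main results, and Section 9 concludes. Lemmas are proved in the Appendix.

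## 2. Literature Review

We first discuss the infinite horizon, then the finite-horizon results that motivate our question.

### 2.1 Infinite-horizon restless bandits

*Discounted reward.* Brown and Smith (2020) analyze a Lagrangian index policy with time-dependent indices. For $\gamma>1/2$ their bound on the opt gap has order $N^{1-\frac12\log_2(1/\gamma)}$. Corollary 1 below shows that this exponent cannot be lowered for such policies.

Zhang and Frazier (2022), whose March 2022 version we cite throughout, introduce the idea of controlling deviations through their signs. Ghosh et al. (2023) and Brown and Zhang (2023) obtain square-root guarantees for other policies, including ones that re-solve the relaxation. Our examples do not affect those guarantees. Ghosh et al. also prove an $\Omega(\sqrt N)$ lower bound for their policy. We know of no earlier lower bound of larger order for fluid-balance policies, or for index policies that follow an optimal discounted plan.

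*Average reward.* The index policy of Whittle (1988) can fail because its fluid dynamics are unstable (Weber and Weiss 1990). Under non-degeneracy and a global attractor condition it is exponentially accurate (Gast et al. 2023). Hong et al. (2024) obtain exponential accuracy under local stability by combining a priority rule with a more cautious one. They also show that, for a class of locally unstable problems, every policy is $\Omega(\sqrt N)$ below the relaxation in total reward per period. Our stability condition and our use of an unstable equilibrium come from this literature.

### 2.2 Finite-horizon restless bandits

Hu and Frazier (2017) and Brown and Smith (2020) establish asymptotic optimality of index policies. Under non-degeneracy, Zhang and Frazier (2021) obtain an $O(1)$ opt gap, and Gast et al. (2024) obtain an exponentially small one. We borrow the latter's use of local linearity in Lemma 3. Yan et al. (2024) show that a broad class of policies based on the relaxation has a $\Theta(\sqrt N)$ opt gap on a degenerate problem, and they improve on it using a Gaussian approximation. With a fixed horizon, amplification of deviations affects only constants, so the conflict studied here does not arise.

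## 3. System Model

A *problem* consists of a finite state space $S$, a kernel $p(s,a,s')$, rewards $r(s,a)$, an initial distribution $z_1$, a budget $\alpha\in(0,1)$ and a discount factor $\gamma\in(0,1)$. Action $a=1$ pulls an arm and $a=0$ idles it. Exactly $\alpha N$ arms are pulled in each period $t=1,2,\dots$, where $\alpha N$ is an integer. Given their states and actions, arms move independently.

Initial states are independent draws from $z_1$, as Zhang and Frazier (2022) permit. Let $Z_t(s)$ count the arms in state $s$ in period $t$, and let $X_t(s,a)$ count those that receive action $a$. For a policy $\pi$, define
$$V_N(\pi)=\mathbb E_\pi\sum_{t\ge1}\gamma^t\sum_{s,a}r(s,a)X_t(s,a),\qquad V_N^*=\sup_\pi V_N(\pi),\qquad \mathrm{Gap}_N(\pi)=V_N^*-V_N(\pi).$$

We write $|\cdot|$ for the $\ell^1$ norm. Positive constants $c$ and $C$ may change between occurrences. They may depend on the problem, but not on $N$, $t$, or the parameters $T$ and $\kappa$ introduced below.

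## 4. Background: Preliminary Results and Notation

The material in this section is standard.

**Linear programming relaxation.** For a truncation point $T\le\infty$, a *plan* is a maximizer of $\sum_{t\le T}\gamma^t\sum_{s,a}r(s,a)x_t(s,a)$ over $x\ge0$ subject to
$$\sum_a x_t(s,a)=z_t(s),\qquad \sum_s x_t(s,1)=\alpha,\qquad z_{t+1}=\sum_{s,a}x_t(s,a)\,p(s,a,\cdot).$$
A plan exists by compactness. State $s$ is *neutral* in period $t$ if $x_t(s,0)$ and $x_t(s,1)$ are both positive. A plan is *non-degenerate* if every period has a neutral state.

Let $\hat V_N$ be $N$ times the optimal value for $T=\infty$. The array $\mathbb E X_t/N$ is feasible under every policy, so
$$\mathrm{Gap}_N(\pi)\le \mathrm{Loss}_N(\pi):=\hat V_N-V_N(\pi).$$
Policies built from a truncated plan may act arbitrarily after period $T$. Put $T_N=\lfloor\frac12\log_{1/\gamma}N\rfloor$, so that $N\gamma^T=O(\sqrt N)$ for $T\ge T_N$.

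**Additional notation.** Define the deviations
$$\Delta_t=Z_t-Nz_t,\qquad Y_t=X_t-Nx_t.$$
These are $\sqrt N$ times the diffusion statistics of Zhang and Frazier (2022). The first $T$ periods of an infinite plan are feasible for the truncated program. Hence
$$\mathrm{Loss}_N(\pi)\le C\sum_{t\le T}\gamma^t\,|\mathbb E Y_t|+CN\gamma^T.\tag{1}$$

Let $\mathcal F_t$ be the history through the actions of period $t$, with $\mathcal F_0$ trivial, and let $\xi_t=Z_t-\mathbb E[Z_t\mid\mathcal F_{t-1}]$. With $Y_0=0$,
$$\Delta_t=\sum_{s,a}Y_{t-1}(s,a)\,p(s,a,\cdot)+\xi_t,\qquad \mathbb E\big[|\xi_t|^2\mid\mathcal F_{t-1}\big]\le|S|N.\tag{2}$$
The inequality follows from Cauchy–Schwarz, because the conditional variances of the coordinates sum to at most $N$.

## 5. Expansion Conditions

This section measures how much a policy enlarges a deviation and turns that measure into an upper bound.

**Definition 1.** A policy has *expansion* $\lambda>1$ and *allowance* $\kappa\in[1,\sqrt N]$ if, for all $t\le T$,
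$$|Y_t|\le\min\big\{\lambda|\Delta_t|,\ |\Delta_t|+2\kappa\sqrt N\big\}+4|S|.$$

Since $|Y_t|\le2N$, the allowance $\kappa=\sqrt N$ imposes no restriction. Define
$$g_\lambda(\kappa)=\sum_{t\ge0:\ \lambda^t\le\kappa}(\gamma\lambda)^t,\qquad \beta(\lambda)=\log_\lambda(\gamma\lambda).$$
Then $g_\lambda(\kappa)$ has order $1$ if $\gamma\lambda<1$, order $1+\log\kappa$ if $\gamma\lambda=1$, and order $\kappa^{\beta(\lambda)}$ if $\gamma\lambda>1$.

**Lemma 1.** *Fix $\lambda>1$. A policy with expansion $\lambda$ and allowance $\kappa$ satisfies $(\mathbb E|Y_t|^2)^{1/2}\le Ct\kappa\sqrt N$ for $t\le T$, and*
$$\mathrm{Loss}_N(\pi)\le C\sqrt N\,g_\lambda(\kappa)+CN\gamma^T.$$

## 6. Fluid-balance Policies

We restate Algorithm 1 of Zhang and Frazier (2022). Its inputs are a plan and a priority score for each state and period. We break ties by a fixed order, so the scores amount to a ranking. In period $t$, each state has a cap and a floor,
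$$\overline X(s)=\min\{Z_t(s),\lceil Nx_t(s,1)+|\Delta_t(s)|\rceil\},\qquad \underline X(s)=\max\{0,\lfloor Nx_t(s,1)-|\Delta_t(s)|\rfloor\}.$$
The policy starts from $X_t(s,1)=\overline X(s)$. Until the budget is met, it repeatedly removes one pull from the lowest-ranked state that is above its floor.

Because $\overline X(s)\ge Nx_t(s,1)+\Delta_t(s)$, the caps dominate the floors and sum to at least $\alpha N$. The floors sum to at most $\alpha N$. The procedure is therefore well defined, and it has two properties.

- **(F1)** $|Y_t(s,1)|\le|\Delta_t(s)|+1$. The $+1$ can be dropped when $Nx_t$ is integral.
- **(F2)** If $s$ outranks $s'$, then $s$ ends at its cap or $s'$ ends at its floor.

The proof of their Lemma 3 asserts that $Y_t(s,0)$ and $Y_t(s,1)$ both have the sign of $\Delta_t(s)$. The algorithm does not ensure this. A highly ranked state with too few arms can receive more pulls than planned.

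**Theorem 1.** *Let $T\ge T_N$. On every problem, every fluid-balance policy has opt gap $O(\sqrt N g_3(\sqrt N))$. This order is attained for every $\gamma$ on a three-state problem, with a time-independent plan and ranking: as $N\to\infty$ through multiples of $8$,*
$$\mathrm{Gap}_N(\pi)=\begin{cases}\Theta(\sqrt N),&\gamma<1/3,\\ \Theta(\sqrt N\log N),&\gamma=1/3,\\ \Theta\big(N^{1-\frac12\log_3(1/\gamma)}\big),&\gamma>1/3.\end{cases}$$

**Theorem 2.** *Let $\gamma>(5/7)^{1/3}\approx0.894$ and $T\ge T_N$. There is a twelve-state problem with a unique, non-degenerate plan on which every fluid-balance policy satisfies*
$$\mathrm{Gap}_N(\pi)\ge c\,N^{1-\frac32\log_{7/5}(1/\gamma)}$$
*for all large multiples $N$ of $90$. The exponent exceeds $1/2$. The bound holds even if the rankings depend on $N$ and on the observed history.*

### 6.1 The see-saw problem

**Problem definition.** The states are Left, Right and Urgent. The last two form the right side. A pulled arm switches sides, and an idled arm keeps its side. In every period, each arm on the right side is independently Urgent with probability $1/4$. Idling an Urgent arm earns $-1$, and all other rewards are $0$. We take $\alpha=1/2$ and $z_1=(1/2,3/8,1/8)$.

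Pulling masses $(1/4,1/8,1/8)$ preserves $z_1$ and earns $0$. It is therefore a plan for every $T$, and $\hat V_N=0$. Let $\pi$ be the fluid-balance policy with this plan and the ranking Left, Urgent, Right.

**Proof of Theorem 1.** By (F1), $|Y_t(s,1)|+|Y_t(s,0)|\le3|\Delta_t(s)|+2$. Lemma 1 with $\lambda=3$ and $\kappa=\sqrt N$ gives the upper bound.

In the see-saw problem, pulling Urgent arms first incurs a cost only when more than $N/2$ arms are Urgent. By Hoeffding's inequality, $V_N^*\ge-Ce^{-cN}$. It thus suffices to bound $\mathrm{Loss}_N(\pi)$ from below.

Let $D_t=N/2-Z_t(\text{Left})=\Delta_t(\text{Right})+\Delta_t(\text{Urgent})$. Suppose that $t\le T$ and $0\le D_t\le N/8$. The cap of Left is $N/4+D_t$. The other two floors sum to
$$\frac N4-\min\Big\{|\Delta_t(\text{Right})|,\frac N8\Big\}-\min\Big\{|\Delta_t(\text{Urgent})|,\frac N8\Big\}\le\frac N4-D_t.$$
So no pull is removed from Left. The policy pulls $N/4+D_t$ arms on the left and $N/4-D_t$ on the right, which gives
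$$D_{t+1}=3D_t.\tag{3}$$

By (F1), at least $N/8-|\Delta_t(\text{Right})|$ of the pulls on the right side go to state Right. Consequently
$$X_t(\text{Urgent},0)\ge\Delta_t(\text{Urgent})+D_t-|\Delta_t(\text{Right})|=2\min\{\Delta_t(\text{Urgent}),D_t\}.$$
Given $\mathcal F_{t-1}$ and the current sides, $Z_t(\text{Urgent})$ is binomial with $N/2+D_t$ trials and mean $N/8+D_t/4$. For large $N$ it is at least its mean with probability at least $1/3$. The conditional expected cost of period $t$ is thus at least $D_t/6$.

By the central limit theorem, $\sqrt N\le D_1\le2\sqrt N$ with probability at least $c$. Applying (3) on this event gives
$$\mathrm{Loss}_N(\pi)\ge c\sqrt N\sum_{t\le T:\ 3^{t-1}\le\sqrt N/16}(3\gamma)^{t-1}.$$
If $\gamma<1/3$, the first term suffices. If $\gamma\ge1/3$, the restriction $t\le T$ is redundant. The sum then equals $g_3(\sqrt N/16)$, which has the same order as $g_3(\sqrt N)$. $\square$

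**Remark.** The threshold $1/3$ persists when rankings must agree with the Lagrangian index. Remove the Urgent state and add a clock with $m$ phases. In the first $m-1$ phases, pulling switches sides, rewards vanish, the plan pulls mass $1/4$ from each side, and Left ranks first. In phase $m$, sides do not change, idling a Right arm earns $-1$, the plan pulls Right, and Right ranks first.

Zero multipliers are optimal here, and these rankings agree with the resulting index $r(s,1)-r(s,0)$. Equation (3) holds in the first $m-1$ phases, and phase $m$ costs at least $D_t$. Put $\lambda=3^{1-1/m}$. Whenever $\gamma\lambda>1$, the same argument and (6) below give an opt gap of $\Omega(N^{1-\frac12\log_\lambda(1/\gamma)})$.

### 6.2 The three-lane problem

**Problem definition.** Let $\alpha=1/2$. One state, Spare, is absorbing and earns nothing. Every other state records a phase, cycling through $1,2,3$, and a position: lane $A$, $B$ or $C$, or Out. Each lane has a prescribed action.

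| Lane | Phase 1 | Phase 2 | Phase 3 |
|---|---|---|---|
| $A$ | pull | pull | idle |
| $B$ | pull | idle | pull |
| $C$ | idle | idle | idle |

An arm given its prescribed action earns $0$ and keeps its lane. An arm given the other action earns $-1$ and moves Out. Arms that are Out earn $0$ and stay Out for the rest of the cycle.

After the moves of phase 3, positions are redrawn. Arms that are Out enter $A$ or $B$ with probability $1/2$ each. Arms in the lanes enter $A,B,C$ with probabilities $1/30,1/30,28/30$. No arm is Out in phase 1, so there are twelve states. Initially an arm is Spare with probability $2/3$, and is in phase 1 of $A,B,C$ with probabilities $1/90,1/90,28/90$.

The only feasible array earning $0$ follows every prescription and spends the remaining budget on Spare. It is the unique plan for every $T$, and Spare is always neutral. With $N$ arms, the same myopic rule is feasible forever if at least $N/2$ arms start in Spare. Hence $\hat V_N=0$ and $V_N^*\ge-Ce^{-cN}$.

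**Proof of Theorem 2.** Let $n=N/90$, $\rho=7/5$ and $f=\Delta_1(\text{Spare})$. The deviation in Spare equals $f$ in every period. Cycle $k\ge0$ consists of periods $3k+1,3k+2,3k+3$, and we consider cycles that end by period $T$.

Let $n+m_k$ be the smaller of the populations of $A$ and $B$ at the start of cycle $k$. Let $H_k$ be the number of arms sent Out during the cycle, which is also its undiscounted cost. We claim that, whatever the rankings,
$$H_k\ge3\min\{m_k,n\}-2|f|.\tag{4}$$

Write $m=\min\{m_k,n\}$. We may assume $m>0$. By (F1) applied to Spare, the other arms receive at most $2n+|f|$ pulls in phase 1, and at most $n+|f|$ in each later phase. So each of $A$ and $B$ retains at most $n+|f|$ arms through the cycle.

Suppose that $A$ outranks $B$ in phase 1; the other case is symmetric. By (F2), either $A$ receives its cap, which is at least $n+m$, or $B$ receives its floor, which is at most $n-m$. In both cases $B$ receives at most $n-m+|f|$ pulls. The two lanes therefore retain at most $2n-m+2|f|$ arms. They began with at least $2n+2m$, which proves (4).

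After the redraw, each of $A$ and $B$ has conditional expected population
$$\frac{H_k}2+\frac{N/3-f-H_k}{30}=n+\frac7{15}H_k-\frac f{30}.$$
With $w_k=|f|+|\xi_{3k+1}|$, inequality (4) gives
$$m_{k+1}\ge\rho\min\{m_k,n\}-w_{k+1}.\tag{5}$$

By the multivariate central limit theorem, the event $\{|f|\le\sqrt N,\ m_0\ge48\sqrt N\}$ has probability at least $c$. Conditional on it, (2) gives
$$\mathbb E\sum_{k\ge1}\rho^{-k}w_k\le\tfrac52(1+\sqrt{12})\sqrt N<12\sqrt N.$$
So the sum is at most $24\sqrt N$ with conditional probability at least $1/2$. On these events, the numbers
$$\ell_k=\rho^k\Big(48\sqrt N-\sum_{j=1}^k\rho^{-j}w_j\Big)$$
lie between $24\rho^k\sqrt N$ and $48\rho^k\sqrt N$.

Let $k_*$ be the largest $k$ with $48\rho^k\sqrt N\le n$. Since $\gamma^{-3}<\rho$, we have $3k_*+3\le T_N$. Induction using (5) gives $\min\{m_k,n\}\ge\ell_k$ for all $k\le k_*$. By (4), $H_{k_*}\ge cN$. Therefore $\mathrm{Loss}_N(\pi)\ge c\gamma^{3k_*}N$, and the theorem follows from $k_*=\frac12\log_\rho N+O(1)$. $\square$

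## 7. Allowance Policies

This section gives a policy that first enforces the consistency rule of Zhang and Frazier (2022) and then departs from it by a controlled amount. Call an arm *misassigned* if its state $s$ and action $a$ satisfy $x_t(s,a)=0<z_t(s)$.

**Allowance policy $\pi^\kappa$, for $1\le\kappa\le\sqrt N$.** In each period $t\le T$:

1. If $\Delta_t(s)<0$, set $y(s)=\Delta_t(s)x_t(s,1)/z_t(s)$. Otherwise set $y(s)=\theta\Delta_t(s)$, with a common $\theta\in[0,1]$ chosen so that $\sum_s y(s)=0$.
2. Assign $Nx_t(s,1)+y(s)$ pulls to state $s$, rounding each number up or down so that the total remains $\alpha N$.
3. Exchange the actions of a misassigned arm and an oppositely assigned arm in a neutral state. Repeat until no such pair remains or $\lfloor\kappa\sqrt N\rfloor$ exchanges have been made.

**Lemma 2.** *The policy $\pi^\kappa$ is well defined and has expansion $2$ and allowance $\kappa$.*

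Suppose that period $t$ has exactly one neutral state. Let $\mathcal V_t$ be the space of vectors that sum to zero and vanish wherever $z_t$ does. For $v\in\mathcal V_t$, let $\Psi_tv$ be the unique array $y$ that vanishes wherever $x_t$ does and satisfies
$$\sum_a y(s,a)=v(s),\qquad \sum_s y(s,1)=0.$$
Thus $\Psi_t$ lets the neutral state absorb any budget imbalance, and $|\Psi_tv|\le3|v|$. Define the linear map $\Phi_t:\mathcal V_t\to\mathcal V_{t+1}$ by $\Phi_tv=\sum_{s,a}(\Psi_tv)(s,a)\,p(s,a,\cdot)$.

**Definition 2.** A plan is *stable* if there are constants $\delta>0$, $M<\infty$ and $\omega\in(0,1)$ such that:

- every period has exactly one neutral state, and both of its actions have mass at least $\delta$;
- $|\Phi_{t-1}\cdots\Phi_kv|\le M\omega^{t-k}|v|$ for all $k\le t\le T$ and $v\in\mathcal V_k$.

When $T$ varies, we require the same constants for all $T$.

**Lemma 3.** *If the plan is stable, then under $\pi^\kappa$ we have $|\mathbb E Y_t|\le Ct^{3/2}\sqrt N e^{-c\kappa^2}$ for $t\le T$. The constants may depend on $\delta,M,\omega$.*

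**Theorem 3.** *On every problem,*
$$\mathrm{Loss}_N(\pi^\kappa)\le C\sqrt N g_2(\kappa)+CN\gamma^T.$$
*If the plan is stable, then also*
$$\mathrm{Loss}_N(\pi^\kappa)\le C\sqrt N e^{-c\kappa^2}+CN\gamma^T.$$

**Proof of Theorem 3.** The first bound follows from Lemmas 1 and 2. For the second, insert Lemma 3 into (1). $\square$

Taking $\kappa=1$ and $T\ge T_N$ gives the universal $O(\sqrt N)$ guarantee. In particular,
$$0\le\hat V_N-V_N^*\le C\sqrt N.\tag{6}$$

Now take $\kappa=\sqrt{\log N\,\log\log N}$ and $T\ge\log_{1/\gamma}N$. The opt gap is then $O(1)$ for every stable plan. On all problems it is $O(\sqrt N)$ if $\gamma<1/2$. If $\gamma>1/2$, it is at most
$$\sqrt N(\log N)^{\frac12\log_2(2\gamma)+o(1)}.\tag{7}$$

## 8. The Twin Problems

This section shows that the exponents in Theorem 3 and (7) cannot be lowered.

**Problem definition.** Fix $\lambda\in(1,2)$. Both twins have states High, Mid and Low, budget $\alpha=1/2$, and initial distribution
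$$z=(\lambda/4,\ 1-\lambda/2,\ \lambda/4).$$
Idling High or pulling Low earns $-1$. All other rewards are $0$. The twins differ only in their kernels.

- In the *stable twin*, every next state is drawn from $z$.
- In the *unstable twin*, every arm moves to Mid with probability $1-\lambda/2$. Otherwise, High and Low arms keep their state, an idled Mid arm moves to High, and a pulled Mid arm moves to Low.

In both twins, the unique plan pulls all of High, half of Mid and none of Low, with $z_t=z$ and $\hat V_N=0$. For finite $T$, backward induction using the neutrality of Mid shows that the Lagrange multipliers and single-arm values all vanish. The Lagrangian indices are thus $1,0,-1$ in both twins. The first twin's plan is stable, since $\Phi_t=0$.

A *counting policy* chooses $X_t$ using $N$, the counts $Z_1,\dots,Z_t$, its earlier choices and independent randomness. Any method that builds a counting policy from the rewards, plan, multipliers and indices produces the same policy on both twins. This includes $\pi^\kappa$. We mark the twins by superscripts $\mathrm s$ and $\mathrm u$.

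**Analysis.** We first observe that no condition satisfied by the stable twin can give fluid-balance policies an $O(1)$ opt gap.

**Proposition 1.** *On the stable twin, any sequence of policies with $|Y_1(\mathrm{Mid},1)|\le|\Delta_1(\mathrm{Mid})|+C\sqrt N$ has opt gap $\Omega(\sqrt N)$. This covers fluid-balance policies, policies obeying the consistency rule, and the diffusion-regular policies of Zhang and Frazier (2022).*

**Proof of Proposition 1.** Pulling in the order High, Mid, Low is optimal on the stable twin, because actions do not affect transitions. It incurs a cost only when High or Low holds more than $N/2$ arms. Hoeffding's inequality gives
$$V_N^{*,\mathrm s}\ge-Ce^{-cN}.\tag{8}$$
The budget forces $X_1(\text{High},0)\ge\Delta_1(\text{High})+Y_1(\text{Mid},1)$. Under the hypothesis, the central limit theorem makes this at least $\sqrt N$ with probability at least $c$. $\square$

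The next theorem gives the cost of doing better.

**Theorem 4.** *Let $1/\gamma<\lambda<2$. There are $c,\kappa_0>0$ such that, for all even $N$, all $\kappa\in[\kappa_0,\sqrt N]$ and every counting policy $\pi$,*
$$\mathrm{Gap}^{\mathrm s}_N(\pi)\le\sqrt N e^{-\kappa^2}\quad\Longrightarrow\quad\mathrm{Gap}^{\mathrm u}_N(\pi)\ge c\sqrt N\,\kappa^{\beta(\lambda)}.$$

The proof uses a change of measure. Let $\mu$ be the multinomial law with parameters $N$ and $z$, which is the conditional law of every $Z_t$ in the stable twin.

**Lemma 4.** *For every action array $X$ and count vector $Z$ with $|Z-Nz|\le N/8$,*
$$\mathbb P^{\mathrm u}(Z_{t+1}=Z\mid X_t=X)\le\exp\big(C+C|Z-Nz|^2/N\big)\,\mu(Z).$$

**Proof of Theorem 4.** Let $o_t=X_t(\text{High},0)+X_t(\text{Low},1)$. In either twin the loss is $\sum_t\gamma^t\mathbb E o_t$. Unmarked probabilities and expectations refer to the unstable twin.

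*Step 1: an imbalance must be paid for.* Let $D_t=Z_t(\text{High})-Z_t(\text{Low})$. Since equally many arms are pulled and idled,
$$\mathbb E[D_{t+1}\mid\mathcal F_t]=\frac\lambda2\big(D_t+X_t(\text{Mid},0)-X_t(\text{Mid},1)\big)=\lambda\big(D_t-X_t(\text{High},0)+X_t(\text{Low},1)\big).$$
Hence
$$|D_{t+1}-\lambda D_t|\le\lambda o_t+|\xi_{t+1}|.\tag{9}$$
Jensen's inequality also gives $\mathbb E|D_t|\le\mathbb E o_t+\lambda^{-1}\mathbb E|D_{t+1}|$. Iterate this, using $|D_t|\le N$ and $\lambda^{-1}<\gamma$. For every policy and every $t$ we obtain
$$\gamma^t\,\mathbb E|D_t|\le\mathrm{Loss}^{\mathrm u}_N(\pi).\tag{10}$$

*Step 2: the policy rarely corrects a moderate imbalance.* By (8), the hypothesis and $\kappa^2\le N$, we have $\mathrm{Loss}^{\mathrm s}_N(\pi)\le C\sqrt Ne^{-c_1\kappa^2}$ for some $c_1>0$.

Put $K=2\sqrt3/(\lambda-1)$. Let $t_0$ be the largest integer with $\lambda^{t_0}\le\varepsilon\kappa$, where the constant $\varepsilon\le1/(64K)$ is chosen below. For $t\le t_0$, define
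$$G_t=\big\{|\Delta_k|\le8K\lambda^{k-1}\sqrt N\ \text{ for all }k\le t\big\}.$$
All the deviations allowed in $G_t$ are at most $N/8$.

Compare the probabilities of a history $(Z_1,X_1,\dots,Z_t,X_t)$ in the two twins. The initial law and the policy's factors cancel. On $G_t$, Lemma 4 bounds the ratio of the unstable to the stable probability by
$$\exp\Big(C\sum_{k\le t}(1+\lambda^{2k})\Big)\le\exp(C_1\varepsilon^2\kappa^2),$$
where $C_1$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $C_1\varepsilon^2\le c_1/2$. Then
$$\sum_{t\le t_0}\gamma^t\,\mathbb E[o_t\mathbf 1_{G_t}]\le C\sqrt Ne^{-c_1\kappa^2/2}.\tag{11}$$

*Step 3: the imbalance grows.* Take $\kappa_0$ large, which also makes $N$ large and $t_0\ge1$. Consider the events
$$E_1=\{3K\sqrt N\le D_1\le4K\sqrt N,\ |\Delta_1(\text{Mid})|\le K\sqrt N\},$$
$$E_2=\Big\{\sum_{t\ge2}\lambda^{1-t}|\xi_t|\le K\sqrt N\Big\},\qquad E_3=\Big\{\sum_{t\le t_0}\lambda^{1-t}o_t\mathbf 1_{G_t}\le K\sqrt N\Big\}.$$
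The central limit theorem gives $\mathbb P(E_1)\ge4c_0$ for a constant $c_0>0$. By (2) and Markov's inequality, $\mathbb P(E_2\mid E_1)\ge1/2$. By (11) and $\lambda^{-t}\le\gamma^t$, we have $\mathbb P(E_3^c)\le c_0$ once $\kappa_0$ is large. All three events therefore hold with probability at least $c_0$.

Work on their intersection. Every arm enters Mid with the same probability, so $\Delta_t(\text{Mid})=\xi_t(\text{Mid})$. Thus $|\Delta_t(\text{Mid})|\le K\lambda^{t-1}\sqrt N$ for all $t$.

Let $t\le t_0$ and suppose that $G_{t-1}$ holds, where $G_0$ is the sure event. Summing (9) gives $|\lambda^{1-t}D_t-D_1|\le2K\sqrt N$. Therefore
$$K\lambda^{t-1}\sqrt N\le D_t\le6K\lambda^{t-1}\sqrt N.$$
Since $|\Delta_t|\le|D_t|+2|\Delta_t(\text{Mid})|$, the event $G_t$ holds too. By induction these bounds hold at $t_0$, and so
$$\gamma^{t_0}\,\mathbb E|D_{t_0}|\ge c\sqrt N(\gamma\lambda)^{t_0}\ge c\sqrt N\kappa^{\beta(\lambda)}.\tag{12}$$

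By (10), this is a lower bound on the loss. By (6), the opt gap is smaller than the loss by at most $C\sqrt N$. Since $\beta(\lambda)>0$, enlarging $\kappa_0$ absorbs that term. $\square$

**Corollary 1.** *Let $1/\gamma<\lambda<2$, and consider a sequence of counting policies.*

*(a) If $\mathrm{Gap}^{\mathrm s}_N=o(\sqrt N)$, then $\mathrm{Gap}^{\mathrm u}_N/\sqrt N\to\infty$.*

*(b) If $\mathrm{Gap}^{\mathrm s}_N=O(1)$, then $\mathrm{Gap}^{\mathrm u}_N=\Omega\big(\sqrt N(\log N)^{\beta(\lambda)/2}\big)$.*

*(c) If the policies pull in the order High, Mid, Low through period $T_N$, then $\mathrm{Gap}^{\mathrm u}_N=\Omega\big(N^{1-\frac12\log_\lambda(1/\gamma)}\big)$.*

**Proof of Corollary 1.** For (a), apply Theorem 4 with arbitrarily large fixed $\kappa$. For (b), take $\kappa^2=\frac14\log N$.

For (c), the policy that uses this order forever has $\mathrm{Gap}^{\mathrm s}_N=0$, so it satisfies (12) with $\kappa=\sqrt N$. Since $t_0\le T_N$, changing its actions after period $T_N$ preserves (12). Now apply (10) and (6). $\square$

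As $\lambda\uparrow2$, we have $\beta(\lambda)\uparrow\log_2(2\gamma)$. Theorem 4 therefore matches the exponent in Theorem 3, and part (b) matches (7).

Lagrangian index policies and fluid-priority policies, applied to the truncated problem, use the order in part (c). So the exponent of Brown and Smith (2020) is the best possible for them. The exponential dependence on the horizon that motivated Zhang and Frazier (2022) is a property of these policies and cannot be removed by a sharper analysis.

## 9. Conclusion and Future Work

Fluid-balance policies, as formally defined, have a universal $O(\sqrt N)$ opt gap exactly when $\gamma<1/3$. For $\gamma$ near $1$, no choice of priority scores restores it. Enforcing sign consistency does restore it, but rules out an $O(1)$ opt gap even on a problem whose states are redrawn independently each period. For $\gamma>1/2$, allowance policies trade these two guarantees at the optimal exponent.

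Theorem 4 concerns a policy run unchanged on both twins. It does not restrict methods that consult the kernel again, such as re-solving, and it shows that some further information of this kind is necessary to obtain both guarantees. We have not settled the trade-off at $\gamma=1/2$. We also do not know the largest discount factor for which the best priority scores always give $O(\sqrt N)$. Theorems 1 and 2 place it between $1/3$ and $(5/7)^{1/3}$.

## References

Brown DB, Smith JE (2020) Index policies and performance bounds for dynamic selection problems. *Management Science* 66(7):3029–3050.

Brown DB, Zhang J (2023) Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. *Operations Research*, published online.

Gast N, Gaujal B, Yan C (2023) Exponential asymptotic optimality of Whittle index policy. *Queueing Systems* 104.

Gast N, Gaujal B, Yan C (2024) Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. *Mathematics of Operations Research*. arXiv:2106.10067.

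Ghosh A, Nagaraj D, Jain M, Tambe M (2023) Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. *Proceedings of AAMAS*. arXiv:2211.00112.

Hong Y, Xie Q, Chen Y, Wang W (2024) Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

Hu W, Frazier PI (2017) An asymptotically optimal index policy for finite-horizon restless bandits. arXiv:1707.00205.

Weber RR, Weiss G (1990) On an index policy for restless bandits. *Journal of Applied Probability* 27(3):637–648.

Whittle P (1988) Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25A:287–298.

Yan C, Wang W, Ying L (2024) Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

Zhang X, Frazier PI (2021) Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911.

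Zhang X, Frazier PI (2022) Near-optimality for infinite-horizon restless bandits with many arms. arXiv:2203.15853.

## Appendix

### A.1 Proof of Lemma 1

Let $y_t=(\mathbb E|Y_t|^2/N)^{1/2}$, with $y_0=0$. By (2), $|\Delta_t|\le|Y_{t-1}|+|\xi_t|$. Definition 1 and Minkowski's inequality give
$$y_t\le\lambda y_{t-1}+C,\qquad y_t\le y_{t-1}+C\kappa.$$
The second inequality gives $y_t\le Ct\kappa$.

Put $t_1=\lfloor\log_\lambda\kappa\rfloor$. The first inequality gives $y_t\le C\lambda^t$. Continuing from $t_1$ with the second gives $y_t\le C\kappa(1+t-t_1)$ for $t\ge t_1$. Since $\kappa<\lambda^{t_1+1}$,
$$\sum_{t\le T}\gamma^ty_t\le C\sum_{t=0}^{t_1}(\gamma\lambda)^t+C\gamma^{t_1}\kappa\le Cg_\lambda(\kappa).$$
Now apply (1). $\square$

### A.2 Proof of Lemma 2

The positive and negative parts of $\Delta_t$ have equal mass, and $\Delta_t(s)\le y(s)\le0$ whenever $\Delta_t(s)<0$. So a suitable $\theta$ exists.

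If $\Delta_t(s)<0$, then $Nx_t(s,1)+y(s)=Z_t(s)x_t(s,1)/z_t(s)$, which lies in $[0,Z_t(s)]$. Otherwise $Nx_t(s,1)+y(s)$ lies between $0$ and $Nz_t(s)+\Delta_t(s)=Z_t(s)$. These numbers sum to the integer $\alpha N$, so the rounding is possible and feasible.

In every state, $|y(s)|+|\Delta_t(s)-y(s)|=|\Delta_t(s)|$. The deviation $Y^0$ after Step 2 therefore satisfies
$$|Y^0|\le|\Delta_t|+2|S|.\tag{13}$$

The entries of $Y^0$ sum to zero. Misassigned arms are counted by its positive entries, so there are at most $|Y^0|/2$ of them. Each exchange removes one misassigned arm and creates none. It lowers the absolute value of one entry by $1$ and changes three other entries by $1$, so it raises the norm by at most $2$. Hence
$$|Y_t|\le|Y^0|+2\min\{|Y^0|/2,\ \kappa\sqrt N\}.$$
Together with (13), this gives the inequality in Definition 1. $\square$

### A.3 Proof of Lemma 3

Let $\tau$ be the first period in which $X_t(s,a)>0=x_t(s,a)$ for some $(s,a)$, with $\tau=\infty$ if there is none. The event $\{\tau\ge t\}$ belongs to $\mathcal F_{t-1}$. On this event, every arm is in a state with $z_t(s)>0$. Moreover, $\xi_t$ is then a sum of $N$ conditionally independent centered vectors in $\mathcal V_t$, each of norm at most $2$.

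Define
$$W_1=\xi_1,\qquad W_t=\Phi_{t-1}W_{t-1}+\xi_t\mathbf 1\{\tau\ge t\}.$$
Then $\mathbb E W_t=0$. By (2) and the uniqueness in the definition of $\Psi_t$, we have $\Delta_t=W_t$ for $t\le\tau$ and $Y_t=\Psi_tW_t$ for $t<\tau$.

Each coordinate of $W_t$ is a sum of martingale differences, one for each arm and each period $k\le t$. By stability, those from period $k$ are bounded by $2M\omega^{t-k}$. The Azuma–Hoeffding inequality gives, uniformly in $t$,
$$\mathbb P(|W_t|\ge u\sqrt N)\le Ce^{-cu^2}\quad(u\ge0),\qquad \mathbb E|W_t|^2\le CN.\tag{14}$$

Suppose that $\tau\ge t$ and $|W_t|+2|S|\le\delta\kappa\sqrt N$. By (13), $|Y^0|\le\delta\kappa\sqrt N\le\delta N$. At most $|Y^0|/2\le\kappa\sqrt N$ arms are misassigned. The neutral state has at least $\delta N-|Y^0|/2\ge|Y^0|/2$ arms assigned to each action. Step 3 therefore corrects every misassigned arm, and $\tau>t$.

It follows from (14) that $\mathbb P(\tau=t)\le Ce^{-c\kappa^2}$, and so $\mathbb P(\tau\le t)\le Cte^{-c\kappa^2}$. Finally, Cauchy–Schwarz, Lemmas 1 and 2, and (14) give
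$$|\mathbb E Y_t|=\big|\mathbb E[(Y_t-\Psi_tW_t)\mathbf 1\{\tau\le t\}]\big|\le Ct\kappa\sqrt N\,\big(te^{-c\kappa^2}\big)^{1/2}.$$
Decreasing $c$ absorbs the factor $\kappa$. $\square$
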